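# A short proof of the convergence of parallel alternating two-stage methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Migallón, Migallón and Penadés proved that the alternating two-stage method converges for consistent linear systems whose matrix is an M-matrix with property c. They assume a regular outer splitting, weak regular inner splittings, fixed numbers of inner iterations, and either damping or positive diagonals in the inner iteration matrices. We prove this theorem under the same hypotheses from a single componentwise inequality, without generalized inverses, induced splittings or Perron–Frobenius theory. Their results for symmetric positive semidefinite matrices, where the outer splitting has a symmetric positive definite and a positive semidefinite part, follow from one energy identity. Under each of their three sets of conditions on the inner iterations and weights, this identity also makes their additional hypotheses for the nonstationary method unnecessary.

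## 1. Introduction

Let $A$ be a real, possibly singular, $n\times n$ matrix, and let

$$Ax=b \tag{1}$$

be a consistent system. Take an outer splitting $A=M-N$, inner splittings $M=P_i-Q_i=R_i-S_i$, and nonnegative diagonal weighting matrices $E_i$, $1\le i\le r$, with $\sum_iE_i=I$. At outer step $l$, the alternating two-stage method of [1] applies $q(i,l)\ge1$ alternating sweeps with the $i$th pair of splittings to the system $Mz=Nx^{(l)}+b$, starting from $x^{(l)}$. It then combines the $r$ results with the weights $E_i$. Setting

$$K_i=R_i^{-1}S_iP_i^{-1}Q_i,\qquad V_i=R_i^{-1}S_iP_i^{-1}+R_i^{-1},$$

$$H^{(l)}=\sum_{i=1}^rE_iK_i^{q(i,l)},\qquad W^{(l)}=\sum_{i=1}^rE_i\sum_{j=0}^{q(i,l)-1}K_i^jV_i, \tag{2}$$

the method reads

$$x^{(l+1)}=H^{(l)}x^{(l)}+W^{(l)}(Nx^{(l)}+b),\qquad l=0,1,\dots. \tag{3}$$

Its iteration matrix is $T^{(l)}=H^{(l)}+W^{(l)}N$. For $0<\delta\le1$, the damped method replaces $x^{(l+1)}$ by $\delta x^{(l+1)}+(1-\delta)x^{(l)}$ and has iteration matrix $T_\delta^{(l)}=\delta T^{(l)}+(1-\delta)I$. Thus $\delta=1$ gives (3).

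The main convergence theorem of [1] for M-matrices is Theorem 12 there, which rests on Theorems 9–11. Its proof follows the approach of [2,3]: it constructs a $\{1,2\}$-inverse of $I-T^{(l)}$ that is nonnegative on the range of that matrix. For this it needs convergence theorems for alternating iterations [4] and multisplittings [5], the Neumann–Plemmons theorem on regular splittings [6], a nonnegativity theorem for group inverses [7], a criterion involving $\{1,2\}$-inverses [8], and a semiconvergence theorem of Alefeld and Schneider [9]. The recent analysis of three-step alternating schemes in [10] also works with group inverses and the criterion of [9].

Shorter arguments, based on weighted maximum norms, are known when $A$ is nonsingular [11] or has a positive null vector; see, e.g., [12,13]. They do not cover all M-matrices with property c, because the iteration matrix may have norm greater than one in every such norm (Example 1).

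Our proof uses two vectors instead of one. We construct $u\ge0$ and $v>0$ such that every iteration matrix $T$ satisfies

$$Tu=u,\qquad Tv\le\theta v+cu,\qquad 0<\theta<1.$$

These relations bound the powers of $T$ and locate its eigenvalues. None of the results just listed is used. The inequality has the form of a Foster–Lyapunov drift condition [14], and for $u=0$ it is the usual estimate for nonsingular two-stage methods [11]. The step that makes it work in the singular case is the bound $M^{-1}u\le cu$ of Lemma 1. This is a statement about zero patterns, in the spirit of the graph compatibility of splittings studied in [15,16], and here it takes a few lines.

For symmetric matrices, [1] constructs a chain of induced P-regular splittings, separately for three choices of weights. We compute the decrease of the energy seminorm directly. That technique goes back to Keller [17] and is developed in [18,19]; for related results on two-stage and nonstationary methods see [20,21].

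Section 2 fixes the notation and recalls three elementary facts. Section 3 proves the theorem for M-matrices and then recovers the remaining convergence results of [1]. Section 4 contains the conclusions.

## 2. Notation and preliminaries

Inequalities between vectors or matrices are entrywise, and $x>0$ means that all entries of $x$ are positive. We write $\mathbf 1$ for the vector of ones, $\rho(X)$ for the spectral radius of $X$ and $\mathcal N(X)$ for its null space. A matrix is *semiconvergent* if its powers have a limit. The matrix $A$ is an *M-matrix with property c* if $A=s(I-L)$ with $s>0$, $L\ge O$ and $L$ semiconvergent. This includes the nonsingular M-matrices, for which one can take $\rho(L)<1$.

In a splitting $P-Q$, the matrix $P$ is always nonsingular. The splitting is *regular* if $P^{-1}\ge O$ and $Q\ge O$, *weak regular* if $P^{-1}\ge O$ and $P^{-1}Q\ge O$, and *P-regular* if $P^T+Q$ is positive definite. For symmetric positive semidefinite $X$ we put $\|x\|_X=(x^TXx)^{1/2}$. When $X$ is definite, the same symbol denotes the induced matrix norm.

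Since $P_i^{-1}M=I-P_i^{-1}Q_i$ and $R_i^{-1}M=I-R_i^{-1}S_i$, we have $V_iM=I-K_i$. The sums in (2) therefore telescope, and

$$W^{(l)}=(I-H^{(l)})M^{-1},\qquad T_\delta^{(l)}=I-\delta W^{(l)}A. \tag{4}$$

Fix a solution $x^*$ of (1). The errors $e^{(l)}=x^{(l)}-x^*$ of the damped method satisfy $e^{(l+1)}=T_\delta^{(l)}e^{(l)}$.

We use the following facts.

**(F1)** *If $X\ge O$, $p>0$ and $Xp\le\beta p$, then $\rho(X)\le\beta$.* Indeed, with $D=\mathrm{Diag}(p)$, the nonnegative matrix $D^{-1}XD$ has row sums at most $\beta$.

**(F2)** *If the powers of $X$ are bounded, then $\rho(X)\le1$ and $I-X$ has index at most one. If also $X$ has no eigenvalue $\lambda\ne1$ with $|\lambda|=1$, then $X$ is semiconvergent.* This is read off the Jordan form, since bounded powers force the blocks with $|\lambda|=1$ to have order one.

**(F3)** *If the $W^{(l)}$ are bounded and $Ae^{(l)}\to0$ geometrically, then (3) converges to a solution of (1).* Indeed, the steps $x^{(l+1)}-x^{(l)}=-W^{(l)}Ae^{(l)}$ are summable and the residuals tend to zero.

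## 3. Convergence

We begin with M-matrices. Lemmas 1 and 2 and Theorems 1 and 2 are stated under the hypotheses of [1, Theorem 9]:

**(H)** $A$ is an M-matrix with property c, the splitting $A=M-N$ is regular, and the splittings $M=P_i-Q_i=R_i-S_i$, $1\le i\le r$, are weak regular.

**Lemma 1.** *Assume (H). There are vectors $u\ge0$, $v>0$ and a number $c>0$ such that*

$$Au=0,\qquad Av+u>0,\qquad M^{-1}u\le cu.$$

**Proof.** Write $A=s(I-L)$ with $L\ge O$ and $L^k\to\Pi$. Put

$$u=\Pi\mathbf 1\ge0,\qquad v=s^{-1}(I+L+\dots+L^{m-1})\mathbf 1>0.$$

Then $Lu=u$, so $Au=0$. Also $Av+u=\mathbf 1-(L^m-\Pi)\mathbf 1$, which is positive once $m$ is large.

Let $y=M^{-1}u\ge0$. Then $Ay=u-Ny\le u$, that is, $y\le Ly+u/s$. Iterating gives

$$y\le L^ky+ku/s,\qquad k\ge1.$$

If $u_j=0$, then row $j$ of $\Pi\ge O$ is zero, and hence $y_j\le(L^ky)_j\to0$. So $y$ vanishes wherever $u$ does, and $y\le cu$ for some $c>0$. $\square$

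**Lemma 2.** *Assume (H) and fix $\delta\in(0,1]$. Every $W^{(l)}$ is nonsingular. Moreover, there is $\theta\in(0,1)$, independent of the numbers $q(i,l)$, such that every $T=T_\delta^{(l)}$ satisfies*

$$T\ge O,\qquad Tu=u,\qquad Tv\le\theta v+cu. \tag{5}$$

**Proof.** We omit the index $l$. Weak regularity gives $K_i\ge O$ and $V_i\ge R_i^{-1}\ge O$, so $H\ge O$. Keeping only the terms with $j=0$ in (2), and using (4), we get

$$O\le W_0:=\sum_{i=1}^rE_iR_i^{-1}\le W=M^{-1}-HM^{-1}\le M^{-1}.$$

Hence $T=\delta(H+WN)+(1-\delta)I\ge O$, and $Tu=u$ by (4).

A nonsingular nonnegative matrix maps positive vectors to positive vectors. This applies to each $R_i^{-1}$, so $W_0z>0$ whenever $z>0$. We can thus choose $\theta\in(0,1)$ with $\delta W_0(Av+u)\ge(1-\theta)v$. By (4) and Lemma 1,

$$Tv=v-\delta W(Av+u)+\delta Wu\le\theta v+M^{-1}u\le\theta v+cu.$$

Finally, $p=M^{-1}\mathbf 1>0$ satisfies $Hp=p-W\mathbf 1<p$. By (F1), $\rho(H)<1$, so $W=(I-H)M^{-1}$ is nonsingular. $\square$

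The next statement contains Theorems 9–12 of [1].

**Theorem 1.** *Assume (H) and let $0<\delta\le1$. For each $l$, the matrix $T=T_\delta^{(l)}$ has bounded powers, $\rho(T)\le1$, and $I-T$ has index at most one and null space $\mathcal N(A)$. Suppose further that*

(a) *all the matrices $P_i^{-1}Q_i$ and $R_i^{-1}S_i$ have positive diagonal entries, or*

(b) *$\delta<1$.*

*Then $T$ is semiconvergent. If in addition $q(i,l)=q(i)$ for all $l$, the method with parameter $\delta$ converges to a solution of (1) from every $x^{(0)}$.*

**Proof.** By (5) and induction,

$$T^kv\le\theta^kv+c(1+\theta+\dots+\theta^{k-1})u\le v+\frac{c}{1-\theta}\,u.$$

Since $T^k\ge O$ and $v>0$, the powers of $T$ are bounded, and (F2) gives the assertions on the spectral radius and the index. Since $W^{(l)}$ is nonsingular, (4) gives $\mathcal N(I-T)=\mathcal N(A)$.

Let $\alpha$ be the smallest diagonal entry of $T$. We have $T\ge\delta H^{(l)}+(1-\delta)I$, and in case (a) the matrices $K_i$, and so $H^{(l)}$, have positive diagonals. Thus $\alpha>0$ in both cases. For $\varepsilon>0$, the vector $p=u+\varepsilon v$ is positive, and (5) gives $Tp\le(1+c\varepsilon)p$. Applying (F1) to $T-\alpha I\ge O$ and letting $\varepsilon\to0$, we find that every eigenvalue of $T$ lies in the disc

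$$|\lambda-\alpha|\le1-\alpha.$$

This disc meets the unit circle only at $1$, so $T$ is semiconvergent by (F2).

If $q(i,l)=q(i)$, then $T$ does not depend on $l$. The errors $e^{(l)}=T^le^{(0)}$ converge to a fixed vector of $T$, which belongs to $\mathcal N(A)$. $\square$

The choice $P_i=R_i=M$, $\delta=1$ gives $T=M^{-1}N$. So the part of the Neumann–Plemmons theorem that [1] takes as an input is a special case of what has just been proved. The following example shows why the term $cu$ in (5) is needed.

**Example 1.** Let $A=I-L$ with

$$L=\begin{bmatrix}1&1\\0&0\end{bmatrix}=L^2,$$

and take $M=P_i=R_i=I$. Then (H) holds and $T^{(l)}=L$. Every $p>0$ has $(Lp)_1>p_1$, so $L$ has norm greater than one in every weighted maximum norm. Nevertheless, (5) holds with $u=(2,0)^T$, $v=(1,1)^T$, $c=1$ and any $\theta\in(0,1)$.

The results of [1] for M-matrices and varying numbers of inner iterations, Theorems 13 and 14 there, follow quickly. Let $Y_l$ be the projection onto the range of $I-T^{(l)}$ along its null space $\mathcal N(A)$. It exists by Theorem 1, and in the notation of [1] it is $(I-T^{(l)})(I-T^{(l)})^{\#}$.

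**Theorem 2.** *Assume (H). The method (3) converges to a solution of (1) from every $x^{(0)}$ if*

(a) *the $q(i,l)$ are bounded and, in some submultiplicative matrix norm, $\|T^{(l)}Y_l\|<1$ for all $l$, or*

(b) *$A$ is nonsingular, the $q(i,l)\ge1$ being arbitrary.*

**Proof.** (a) Put $D_l=T^{(l)}Y_l$. The range of $T^{(l)}-D_l=I-Y_l$ is $\mathcal N(A)$, on which $A$ and every $D_k$ vanish. Therefore

$$Ae^{(l+1)}=AT^{(l)}\cdots T^{(0)}e^{(0)}=AD_l\cdots D_0e^{(0)}.$$

There are only finitely many distinct $D_l$ and $W^{(l)}$, so (F3) applies.

(b) Now $u=0$, and (5) gives $T^{(l)}\cdots T^{(0)}v\le\theta^{l+1}v$. These products are nonnegative and $v>0$, so they tend to $O$. $\square$

We turn to the symmetric case. If $A\neq O$, let $\mu$ be the smallest positive eigenvalue of $M^{-1/2}AM^{-1/2}$; if $A=O$, let $\mu=1$. Under the hypotheses below, $0<\mu\le1$ and $AM^{-1}A-\mu A$ is positive semidefinite.

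**Theorem 3.** *Let $A=M-N$, where $A$ and $N$ are symmetric positive semidefinite and $M$ is symmetric positive definite. Suppose that $\|H^{(l)}\|_M\le\theta<1$ for all $l$. Then (3) converges to a solution of (1) from every $x^{(0)}$, and*

$$\|e^{(l+1)}\|_A^2\le\bigl(1-\mu(1-\theta^2)\bigr)\|e^{(l)}\|_A^2. \tag{6}$$

**Proof.** Write $e=e^{(l)}$, $H=H^{(l)}$, $d=M^{-1}Ae$ and $w=d-Hd$. By (4), $e^{(l+1)}=e-w$. Using $Ae=Md$ and $A=M-N$, we obtain

$$\|e\|_A^2-\|e-w\|_A^2=2w^TMd-w^TMw+w^TNw=\|d\|_M^2-\|Hd\|_M^2+w^TNw.$$

The right-hand side is at least $(1-\theta^2)\|d\|_M^2$, and $\|d\|_M^2=e^TAM^{-1}Ae\ge\mu\|e\|_A^2$. This proves (6). Hence $Ae^{(l)}\to0$ geometrically. The $W^{(l)}$ are bounded by (4), and (F3) completes the proof. $\square$

**Corollary 1.** *Let $A$, $M$ and $N$ be as in Theorem 3. The method (3) converges to a solution of (1) from every $x^{(0)}$ in each of the following cases.*

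(a) *The splittings $M=P_i-Q_i=R_i-S_i$ are P-regular and $E_i=\alpha_iI$, with $\alpha_i>0$ and $\sum_i\alpha_i=1$.*

(b) *$M=\mathrm{Diag}(M_1,\dots,M_r)$, the splittings $M_i=B_i-C_i=F_i-G_i$ are P-regular, $P_i=\mathrm{Diag}(I,\dots,B_i,\dots,I)$, $R_i=\mathrm{Diag}(I,\dots,F_i,\dots,I)$, and $E_i$ is the identity on block $i$ and zero elsewhere.*

(c) *For some $\theta<1$, $\|K_i^{q(i,l)}\|_M\le\theta/\sum_{j}\|E_j\|_M$ for all $i$ and $l$.*

*In (a) and (b) the numbers $q(i,l)\ge1$ are arbitrary.*

**Proof.** We check the bound on $H^{(l)}$. Let $M=P-Q$ be P-regular, $x\ne0$ and $y=P^{-1}Mx$. Then $P^{-1}Qx=x-y$ and $Mx=Py$, which gives the classical identity

$$\|x\|_M^2-\|P^{-1}Qx\|_M^2=2y^TPy-y^TMy=y^T(P^T+Q)y>0.$$

Hence $\|P^{-1}Q\|_M<1$.

In case (a) it follows that $\|H^{(l)}\|_M\le\max_i\|K_i\|_M<1$.

In case (b), $H^{(l)}$ is block diagonal with blocks $(F_i^{-1}G_iB_i^{-1}C_i)^{q(i,l)}$. The same identity, applied to each $M_i$, gives $\|H^{(l)}\|_M\le\max_i\|F_i^{-1}G_iB_i^{-1}C_i\|_{M_i}<1$.

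In case (c), the triangle inequality gives $\|H^{(l)}\|_M\le\theta$. $\square$

Case (a) contains Theorems 15 and 16 of [1], case (b) contains Theorems 17 and 18, and case (c) contains Theorems 19 and 20. Corollaries 1 and 2 of [1] also fall under (a), since $M=A+N$ is positive definite whenever $A$ is. The hypothesis $\|T^{(l)}Y_l\|<1$ of Theorems 16, 18 and 20 of [1] is not needed, and neither is the boundedness of the $q(i,l)$ assumed in Theorems 16 and 18.

## 4. Conclusions

The convergence theory of [1] reduces to two estimates. For M-matrices with property c, with regular outer and weak regular inner splittings, inequality (5) gives bounded powers and, under either condition of Theorem 1, semiconvergence. For symmetric positive semidefinite matrices split as in Theorem 3, inequality (6) gives geometric convergence whenever the inner iterations contract uniformly in the $M$-norm. Both estimates come from the residual form (4) by elementary linear algebra, and both hold with constants that do not depend on the outer step.
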